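# Does Out-of-Context Reasoning Survive Attention Training? A Two-Thirds Law for One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that learns a new fact often also predicts its implications, a behavior called out-of-context reasoning (OCR). Huang et al. (2025) explained OCR for a one-layer linear-attention model with frozen attention. Under a regularity assumption, solutions of a nuclear-norm SVM have test margin at least $\min\{m_{\rm train}/m_{\rm test},1\}^{1/2}$. They left the factorized model with trainable attention open.

We solve this problem for all nearly isotropic initializations, including identity initialization and wide Gaussian initialization. When the key-query, output and value matrices are trained together, gradient flow and small-step gradient descent approach global solutions of a nonconvex max-margin problem. The limiting ratio of test to training margin lies between $\mu=\min\{m_{\rm train}/m_{\rm test},1\}^{2/3}$ and $2\mu/(1+\mu)$. The test loss therefore vanishes, and the exponent $2/3$ is sharp. We also remove the regularity assumption for frozen attention, and we compute the exact SVM test margin for many relations.

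## 1 Introduction

Language models fine-tuned on new facts can infer consequences that were never stated (Feng et al., 2024). Huang et al. (2025) showed that the same ability produces hallucinations when the learned association is spurious. They traced it to the factorization of the output-value matrix, which biases training toward a small nuclear norm. That argument needs frozen attention. Once attention is trained, the model is cubic in its parameters and the nuclear norm no longer describes its bias. We therefore ask:

> *Does a transformer still learn OCR when its attention is trained together with its other weights, and with what margin?*

> **Example 1.** Training: "Mira lives in Lisbon", "Mira speaks Portuguese", "Tomas lives in Lisbon". Test: "Tomas speaks ___". Each city has $m_{\rm train}$ subjects like Mira and $m_{\rm test}$ subjects like Tomas.

Our contributions are as follows.

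- In Section 3.1, we determine the test margins of all max-margin solutions (Theorem 1). For frozen attention, this proves the factorized part of Theorem 2 of Huang et al. (2025) without its regularity assumption. For trained attention, the square-root law becomes a two-thirds law. Theorem 2 extends both laws to many relations.
- In Section 3.2, we prove our main result (Theorem 3): joint training reaches these solutions. We prove that the data are fitted and that the limit is globally optimal, rather than assuming either. From the same initialization, the non-factorized model fits the data but gains no normalized margin between implications.

### 1.1 Related works

**Out-of-context reasoning.** The closest work is Huang et al. (2025), whose task and model we use. Their Theorem 1 assumes that training fits the data and yields a KKT point, whereas their Theorem 2 concerns global minimizers. Their Section 4.2 poses the problem studied here. Lin et al. (2025) and Ma et al. (2026) apply the SVM approach to two-hop and reversal tasks, again with fixed uniform attention.

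**Training dynamics of transformers.** Xu et al. (2026) prove an OCR guarantee with trainable softmax attention. They train the layers in separate stages, use one training and one test subject per class, and oversample the facts by a large factor. We train all layers together without oversampling, allow any $m_{\rm train}$ and $m_{\rm test}$, and determine the margin. Their model is different, and they obtain finite-time bounds, which we do not.

**Implicit bias.** We use the smoothed margin of Lyu and Li (2020) and a multiclass version of the directional convergence theorem of Ji and Telgarsky (2020). Trapping a trajectory near a max-margin direction also appears in Lyu et al. (2021). The conservation laws we use are standard (Du et al., 2018), as is their use to lower-bound gradients (Min et al., 2021). Our simplex inequality is inspired by the dual certificates for neural collapse of Thrampoulidis et al. (2022).

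## 2 Symbolic OCR in One-Layer Transformers

**Task structures.** There are $n\ge2$ classes and $R\ge2$ relations, and we put $q=1-1/n$. A subject $s$ of class $i$ has answer $a_{r,i}$ under relation $r\in[R]$. These $Rn$ distinct answers form the set $\mathcal A$. The set $\mathcal Z$ of input tokens consists of the subjects, the relations and an end-of-sequence token $\mathsf E$. The vocabulary size is $d=|\mathcal A|+|\mathcal Z|$.

**Dataset constructions.** Each subject has a *level* $\ell\in[R]$. Its prompts $(s,r)$ with $r\le\ell$ are used for training, and those with $r>\ell$ for testing. Every class has $m_\ell\ge 0$ subjects of level $\ell$, with $m_R\ge1$.

The task of Huang et al. (2025) is the case $R=2$, $m_1=m_{\rm test}\ge1$, $m_2=m_{\rm train}$. There we write $r_1,r_2$ for the relations, $b_i=a_{1,i}$ for the facts and $c_i=a_{2,i}$ for the implications. Subjects of level 2 are *training subjects*, and those of level 1 are *test subjects*.

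**Transformer architectures.** Let the rows of $X$ be the one-hot encodings of $(s,r,\mathsf E)$. The factorized model outputs $W_{\mathsf O}W_{\mathsf V}^\top X^\top XW_{\mathsf{KQ}}e_{\mathsf E}$, where $W_{\mathsf O},W_{\mathsf V}\in\mathbb R^{d\times d_h}$. Write $o_a$ and $v_z$ for the rows of $W_{\mathsf O}$ and $W_{\mathsf V}$, and put $k_z=W_{\mathsf{KQ}}(z,\mathsf E)$. The logits are
$$f((s,r),a)=\langle o_a,\,u_s+u_r+u_{\mathsf E}\rangle,\qquad u_z=k_zv_z .$$
The parameter is $\theta=(o_a,v_z,k_z)_{a\in\mathcal A,z\in\mathcal Z}$, since no other entry affects these logits. The non-factorized model trains a single matrix $W_{\mathsf{OV}}$ in place of $W_{\mathsf O}W_{\mathsf V}^\top$.

**Loss functions.** $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$ are the average cross-entropy losses, with the softmax taken over $\mathcal A$. The margin $h_{(s,r),a}$ is the logit of the correct answer minus that of the wrong answer $a$. We write $h_{\rm train}$ and $h_{\rm test}$ for the smallest training and test margins.

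## 3 Theoretical Results

We first solve the max-margin problem, and then show that training finds its solutions.

### 3.1 Training the Attention Changes the OCR Exponent

For $p\in\{1,2\}$, consider
$$\min_{o,u}\ \frac12\sum_{a\in\mathcal A}\|o_a\|^2+\frac1p\sum_{z\in\mathcal Z}\|u_z\|^p\quad\text{s.t.}\quad h_{\rm train}\ge1.\tag{SVM$_p$}$$

The case $p=2$ corresponds to frozen attention. It is the factorized form of the nuclear-norm SVM (Huang et al., 2025, Lemma 1). That program omits $\mathsf E$, which makes no difference because every solution has $u_{\mathsf E}=0$ (Lemma 2).

The case $p=1$ corresponds to trained attention, because the minimum of $(k^2+\|v\|^2)/2$ subject to $kv=u$ is $\|u\|$. The usual method of averaging a solution over permutations relies on convexity in the product matrix, and is not available here.

**Theorem 1 (OCR margins of all SVM solutions).** *Let $R=2$, $n\ge2$, $d_h\ge2n-1$, and*
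$$\mu_p=\min\{m_{\rm train}/m_{\rm test},1\}^{2/(2+p)}.$$

- *For $p=1$, every solution satisfies $\mu_1\le h_{\rm test}\le 2\mu_1/(1+\mu_1)$. Every value in this interval is attained by a solution.*
- *For $p=2$, all solutions have the same matrix $(\langle o_a,u_z\rangle)_{a,z}$, and $h_{\rm test}=\mu_2$.*

For more relations, let $\hat m_1\ge\dots\ge\hat m_R$ be the isotonic regression of $m$, that is, the nonincreasing sequence closest to $m$ in Euclidean norm.

**Theorem 2 (Many relations).** *Let $R,n\ge3$, $d_h\ge Rn-1$ and $p\in\{1,2\}$. At every solution of (SVM$_p$), a test prompt $(s,r)$ whose subject has level $\ell$ has smallest margin exactly*
$$(\hat m_r/\hat m_\ell)^{2/(2+p)}>0 .$$

For example, suppose one fact has $R-1$ implications, so that $m=(m_{\rm test},0,\dots,0,m_{\rm train})$. The margin is then $\mu_p$ with $m_{\rm train}$ replaced by $m_{\rm train}/(R-1)$. Both theorems are proved in Appendix A.

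### 3.2 Joint Training Reaches the Max-Margin Solutions

We now take $R=2$ and train $W_{\mathsf{KQ}}$, $W_{\mathsf O}$ and $W_{\mathsf V}$ together.

**Assumption 1 ($\varepsilon$-isotropic initialization).** Fix $\kappa>\alpha>0$. Initially, $|k_z-\kappa|\le\varepsilon$ for all $z$, and the Gram matrix of the $d$ vectors $o_a,v_z$ is entrywise within $\varepsilon$ of $\alpha^2I_d$.

The condition $\kappa>\alpha$ parallels Assumption 2 of Huang et al. (2025). Our assumption holds with $\varepsilon=0$ for $W_{\mathsf O}=W_{\mathsf V}=\alpha I_d$ and $k_z=\kappa$. If instead $W_{\mathsf O},W_{\mathsf V}$ have independent $N(0,\alpha^2/d_h)$ entries and $\varepsilon\le\alpha^2$, Bernstein's inequality shows that it holds with probability at least $1-2d^2e^{-cd_h\varepsilon^2/\alpha^4}$.

**Theorem 3 (OCR under joint training).** *For all $n\ge2$, $m_{\rm train},m_{\rm test}\ge1$ and $\kappa>\alpha>0$, there are $\varepsilon,\eta_0>0$, independent of $d_h$, with the following property. Under Assumption 1, run gradient flow on $\mathcal L_{\rm train}$, or gradient descent with a constant step size in $(0,\eta_0]$. Put $\mu=\min\{m_{\rm train}/m_{\rm test},1\}^{2/3}$.*

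1. *For the factorized model, both $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$ tend to $0$. Every limit point of $\theta/h_{\rm train}^{1/3}$ gives a global solution of (SVM$_1$), and*
$$\mu\ \le\ \liminf_{t\to\infty}\frac{h_{\rm test}}{h_{\rm train}}\ \le\ \limsup_{t\to\infty}\frac{h_{\rm test}}{h_{\rm train}}\ \le\ \frac{2\mu}{1+\mu}.$$
*Under gradient flow the ratio has a limit $\mu_\infty$, and*
$$\mathcal L_{\rm train}=t^{-1+o(1)},\qquad\mathcal L_{\rm test}=t^{-\mu_\infty+o(1)}.$$
2. *For the non-factorized model started at $W_{\mathsf{OV}}=W_{\mathsf O}W_{\mathsf V}^\top$, we have $\mathcal L_{\rm train}\to0$. However, $h_{(s,r_2),c_j}/h_{\rm train}\to0$ for every test subject $s$ and every wrong implication $c_j$.*

The proof is in Appendix B. The main obstacle is that the KKT conditions say nothing about the gradient at a token whose normalized attention weight tends to zero. We obtain the missing inequalities from the trajectory, since no mode of the dynamics can grow faster than $\|\theta\|$. These inequalities force global optimality when $\varepsilon=0$. Monotonicity of the margin then extends the conclusion to nearby, asymmetric initializations.

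**One example per class suffices, but the margin is smaller.** The test loss vanishes even when $m_{\rm train}=1$. On the other hand, if $m_{\rm test}\ge64\,m_{\rm train}$, then $2\mu/(1+\mu)<\sqrt{m_{\rm train}/m_{\rm test}}$. The bound for frozen attention is therefore false for trained attention.

## 4 Conclusions

The factorized one-layer model learns OCR under joint training, with a margin of exact order $\min\{m_{\rm train}/m_{\rm test},1\}^{2/3}$. The constants $\varepsilon$ and $\eta_0$ in Theorem 3 are not explicit, so neither is the width required for Gaussian initialization. For more than two relations we have solved only the SVM, not the dynamics. Arbitrary initializations, unequal class sizes and softmax attention remain open.

## References

- R. Barlow, H. Brunk. The isotonic regression problem and its dual. *JASA*, 1972.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
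- J. Feng, S. Russell, J. Steinhardt. Extractive structures learned in pretraining enable generalization on finetuned facts. Preprint, 2024.
- Y. Huang, H. Zhu, T. Guo, J. Jiao, S. Sojoudi, M. Jordan, S. Russell, S. Mei. Generalization or hallucination? Understanding out-of-context reasoning in transformers. *NeurIPS*, 2025. arXiv:2506.10887.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Lin et al. Unveiling the mechanisms of multi-hop reasoning in transformers via identity bridge. arXiv:2509.24653, 2025.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.
- X. Ma, Y. Huang, H. Zhu, S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.
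- H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.
- C. Thrampoulidis, G. Kini, V. Vakilian, T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.
- R. Xu, W. Yan, Y.-J. A. Zhang. Feature resemblance: Towards a theoretical understanding of analogical reasoning in transformers. *ICML*, 2026. arXiv:2603.05143.

## A Proof of Section 3.1

**Useful notations.** Let $\bar o_r=\frac1n\sum_io_{a_{r,i}}$, $\tilde o_{r,i}=o_{a_{r,i}}-\bar o_r$ and $\Pi_{ij}=\mathbb 1(i=j)-1/n$. A *transversal* of level $\ell$ is a tuple $(s_1,\dots,s_n)$ of level-$\ell$ subjects with $s_i$ in class $i$.

Lemma 1 replaces permutation averaging with a geometric inequality. Lemma 2 uses it to find the optimal value. The theorems then follow from the equality cases.

### A.1 The optimal value

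**Lemma 1 (Simplex inequality).** *Let $N\ge2$, and suppose $\langle o_i-o_j,u_i-u_j\rangle\ge2$ for all distinct $i,j\in[N]$. Let $\tilde o_i$ be the centered $o_i$, and put $y^2=\frac1N\sum\|\tilde o_i\|^2$ and $\tau=\frac1N\sum\|u_i\|$. Then*
$$y\tau\ge1-1/N.$$
*At equality, all the constraints are tight and each $u_i$ is a nonnegative multiple of $\tilde o_i$. If in addition $N\ge3$, or the norms $\|u_i\|$ are equal, then*
$$u_i=(1-1/N)\,\tilde o_i/y^2,\qquad\langle\tilde o_j,u_i\rangle=\mathbb 1(i=j)-1/N.\tag{1}$$

*Proof.* Let $T={\rm diag}(t_i)$ with $t_i>0$ and $t_i\ge\|u_i\|$. Let $J$ be the orthogonal projection onto $\mathbf 1^\perp$, and set
$$K=T^{-1}-\frac{T^{-1}\mathbf 1\mathbf 1^\top T^{-1}}{\mathbf 1^\top T^{-1}\mathbf 1}.$$
Then $0\preceq K\preceq T^{-1}$ and $K\mathbf 1=0$. On $\mathbf 1^\perp$, the matrix $K$ is the inverse of $JTJ$.

We use the classical fact that the square root $G=K^{1/2}$ of a graph Laplacian has nonpositive off-diagonal entries. Indeed, for $c>\|K\|$ the matrix $I-K/c$ is entrywise nonnegative with spectrum in $[0,1]$, and every nonconstant Taylor coefficient of $\sqrt{1-x}$ is negative.

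Let $\tilde O$ and $U$ have rows $\tilde o_i$ and $u_i$. Since $G\mathbf 1=0$,
$$\operatorname{tr}G\le\sum_{i<j}(-G_{ij})\langle o_i-o_j,u_i-u_j\rangle=\langle\tilde O,GU\rangle\le\|\tilde O\|_F\Big(\sum_i\frac{\|u_i\|^2}{t_i}\Big)^{1/2}\le Ny\sqrt\tau.\tag{2}$$
Let $t_i\downarrow\|u_i\|$. In the limit, the $N-1$ eigenvalues of $JTJ$ on $\mathbf 1^\perp$ have mean $\tau$, and $\operatorname{tr}G$ tends to the sum of their inverse square roots. By Jensen's inequality this sum is at least $(N-1)/\sqrt\tau$, which proves the bound.

Equality forces $JTJ=\tau J$, so $\|u_i\|+\|u_j\|=2\tau$ for $i\ne j$. For $N\ge3$ all norms are therefore equal. When the norms are equal, take $T=\tau I$ and $G=J/\sqrt\tau$ in (2). Equality then makes all constraints tight and $U$ a positive multiple of $\tilde O$, which gives (1). For $N=2$, the remaining claim is the equality case of $2\le\langle o_1-o_2,u_1-u_2\rangle\le4y\tau$. ∎

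We use three standard properties of isotonic regression (see Barlow and Brunk, 1972).

- On each maximal block where $\hat m$ is constant, it equals the mean of $m$. In particular, $\hat m_R>0$.
- The last index $\ell$ of a block satisfies $m_\ell\ge\hat m_\ell$.
- $\sum_\ell(m_\ell-\hat m_\ell)t_\ell\ge0$ for every nondecreasing sequence $t$.

Put $q_R=1-1/R$, and define
$$y_r=(q^p\hat m_r)^{1/(2+p)}\quad(r\in[R]),\qquad y_0=(q_R^p/n)^{1/(2+p)}.$$

**Lemma 2.** *For $n,R\ge2$ and $d_h\ge Rn-1$, the value of (SVM$_p$) is*
$$\Phi^*=n\Big(\frac12+\frac1p\Big)\Big(\sum_{r=1}^Ry_r^2+Ry_0^2\Big).$$
*Every solution has the following properties.*

1. *$u_{\mathsf E}=0$, $\sum_r\bar o_r=0$ and $\frac1n\sum_i\|\tilde o_{r,i}\|^2=y_r^2$.*
2. *Lemma 1 is tight for $(\bar o_r,u_r)_r$. It is also tight for $(\tilde o_{r,i},u_{s_i})_i$ whenever $(s_i)$ is a transversal of a level $\ell\ge r$ with $y_\ell=y_r$. For $p=2$, the vectors $u$ in each such family have equal norms.*
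3. *$h_{(s,r),a_{r',i}}=1$ whenever $r\ne r'$ and $s$ has class $i$ and level at least $\max\{r,r'\}$.*
4. *If $n\ge3$, then $\langle\tilde o_{r,i},u_r\rangle=0$ for all $r,i$.*

*Proof.* Take a feasible point. For a transversal of level at least $r$, and for $s$ as in item 3, respectively,
$$h_{(s_i,r),a_{r,j}}+h_{(s_j,r),a_{r,i}}=\langle\tilde o_{r,i}-\tilde o_{r,j},u_{s_i}-u_{s_j}\rangle\ge2,\tag{3}$$
$$h_{(s,r),a_{r',i}}+h_{(s,r'),a_{r,i}}=\langle o_{a_{r,i}}-o_{a_{r',i}},u_r-u_{r'}\rangle\ge2.\tag{4}$$
Averaging (4) over $i$ gives $\langle\bar o_r-\bar o_{r'},u_r-u_{r'}\rangle\ge2$.

Let $Y_\ell^2=\min_{r\le\ell}\frac1n\sum_i\|\tilde o_{r,i}\|^2$, and let $Y_0$ be the root mean square norm of the centered $\bar o_r$. Partition each level arbitrarily into transversals. By Lemma 1 and the power mean inequality, the objective is at least
$$n\sum_{\ell=1}^R\Big[\frac{Y_\ell^2}2+\frac{m_\ell}p\Big(\frac q{Y_\ell}\Big)^p\Big]+R\Big[\frac{nY_0^2}2+\frac1p\Big(\frac{q_R}{Y_0}\Big)^p\Big].$$
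The sequence $Y_1^{-p},\dots,Y_R^{-p}$ is nondecreasing, so replacing $m$ by $\hat m$ does not increase this expression. Each bracket then has the unique minimizer $Y_\ell=y_\ell$. This gives the lower bound $\Phi^*$.

To attain it, take the unit vertices $\Delta_i\in\mathbb R^{n-1}$ of a centered regular simplex. Choose $w_r\in\mathbb R^R$ with $\langle w_r,w_{r'}\rangle=\min\{y_r^2,y_{r'}^2\}$, which is possible because this kernel is positive semidefinite. Set
$$\tilde o_{r,i}=w_r\otimes\Delta_i,\qquad u_s=q\,\tilde o_{\ell,i}/y_\ell^2\quad\text{for $s$ of class $i$ and level $\ell$}.$$
In an orthogonal copy of $\mathbb R^{R-1}$, let the $\bar o_r$ form a centered regular simplex of radius $y_0$. Set $u_r=q_R\bar o_r/y_0^2$ and $u_{\mathsf E}=0$. The logits are
$$f((s,r),a_{r',j})=\min\{1,y_{r'}^2/y_\ell^2\}\,\Pi_{ij}+\mathbb 1(r=r')-1/R.\tag{5}$$
This point is feasible. Its objective is $\Phi^*$ because $m$ and $\hat m$ have the same sum on each block.

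Items 1 and 2 are the equality conditions of the lower bound. By item 2, the average of (4) over $i$ equals $2$, which gives item 3.

For item 4, let $\ell(r)$ be the last index of the block containing $r$. There is a transversal of level $\ell(r)$. By (1), it satisfies $h_{(s_i,r),a_{r,j}}=1+\langle\tilde o_{r,i}-\tilde o_{r,j},u_r\rangle$ for all $i\ne j$. Feasibility makes the numbers $\langle\tilde o_{r,i},u_r\rangle$ equal, and their sum is zero. ∎

### A.2 Proof of Theorem 1

Write $B_i=\tilde o_{1,i}$, $C_i=\tilde o_{2,i}$, $D=\bar o_1-\bar o_2$ and $\mu=y_2^2/y_1^2=\mu_p$. By Lemma 2, a solution has
$$u_{r_1}=\frac{x_1D}{\|D\|^2},\qquad u_{r_2}=-\frac{x_2D}{\|D\|^2},\qquad x_1,x_2\ge0,\quad x_1+x_2=2,$$
with $x_1=x_2=1$ if $p=2$. Equality in (4) gives $\langle B_i,D\rangle=\langle C_i,D\rangle=:\beta_i\|D\|^2$.

**Step 1: all $\beta_i$ vanish.** For $n\ge3$, item 4 gives $x_1\beta_i=x_2\beta_i=0$.

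For $n=2$, put $\beta=\beta_1=-\beta_2$. By item 2, a training transversal has $u_{s_i}=t_iC_i/y_2^2$ with $t_1+t_2=1$. Both margins in (3) for $r_2$ equal $1$, so $t_1-t_2=2\beta x_2$. Inequality (3) for $r_1$ gives $\rho_0:=\langle B_1,C_1\rangle/y_2^2\ge1$. Item 3 reads
$$\big(\rho_0-1+\beta_i\|D\|^2/y_2^2\big)t_i+x_1=1\qquad(i=1,2).$$
Subtracting the two equations gives $\beta\,[\,2(\rho_0-1)x_2+\|D\|^2/y_2^2\,]=0$. Hence $\beta=0$ and $t_1=t_2$. The tight margins in (3) now also give equal norms in every test transversal.

Thus (1) holds for every $n$. In class $i$, training subjects have $u_s=qC_i/y_2^2$ and test subjects have $u_s=qB_i/y_1^2$. All these vectors are orthogonal to $D$.

**Step 2: the test logits are a scaled transpose of the training logits.** Put $N_{ji}=q\langle B_j,C_i\rangle/y_2^2$. This matrix has zero row and column sums. For $s$ in class $i$,
$$\langle B_j,u_s\rangle=N_{ji}\quad\text{(training subject)},\qquad\langle C_j,u_s\rangle=\mu N_{ij}\quad\text{(test subject)}.$$
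Item 3 gives $N_{ii}=q+1-x_1=:q\rho$, which does not depend on $i$. The facts of training subjects give $N_{ji}\le q\rho-1$ for $j\ne i$. Summing a column yields $\rho\ge1$, so $x_2=1+q(\rho-1)\ge1$.

For a test subject of class $i$, the training constraint $h_{(s,r_1),c_i}=q-\mu q\rho+x_1\ge1$ is equivalent to $\rho\le2/(1+\mu)$. Its test margins satisfy
$$h_{(s,r_2),c_j}=\mu(q\rho-N_{ij})\ge\mu\quad(j\ne i),\qquad h_{(s,r_2),b_j}\ge\mu q\rho-q+x_2\ge\mu\rho,$$
where the last step uses $\mu\rho\le1\le x_2$. The first family has average $\mu\rho$ over $j\ne i$. Hence
$$\mu\le h_{\rm test}\le\mu\rho\le2\mu/(1+\mu).$$
For $p=2$ we have $\rho=1$. The zero column sums then force $N=\Pi$, so every $\langle o_a,u_z\rangle$ is determined.

**Step 3: attainment for $p=1$.** Let $1\le\rho\le2/(1+\mu)$. Modify the construction of Lemma 2 by taking $\langle w_1,w_2\rangle=\rho y_2^2$, $x_1=1-q(\rho-1)$ and $x_2=2-x_1$. This is possible because $\rho\sqrt\mu\le1$, and it leaves the objective unchanged. Now $N=\rho\Pi$, all training margins are at least $1$, and $h_{\rm test}=\mu\rho$. ∎

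### A.3 Proof of Theorem 2

By Lemma 2 and (1), a subject of class $i$ and level $\ell$ has $u_s=q\tilde o_{\ell,i}/y_\ell^2$, and $\tilde o_{r,i}=\tilde o_{\ell(r),i}$ for every $r$. Likewise $u_r=q_R\bar o_r/y_0^2$, $\sum_ru_r=0$, and $\langle\bar o_r-\bar o_{r'},u_r\rangle=1$ for $r\ne r'$.

For a subject of class $i$ and level $R$, items 3 and 4 give
$$\langle\tilde o_{r',i},u_r\rangle=\langle o_{a_{r,i}}-o_{a_{r',i}},u_s\rangle\qquad\text{for all }r,r'.$$
Summing over $r$ shows that $\langle o_{a_{r',i}},u_s\rangle$ does not depend on $r'$, so both sides vanish. Thus all $\tilde o_{r',i}$ and all subject vectors are orthogonal to all $\bar o_r$ and $u_r$.

Now let $s$ have class $i$ and level $\ell\ge r$. Item 3 gives $\langle\tilde o_{r,i},u_s\rangle=\langle\tilde o_{\ell,i},u_s\rangle=q$. Feasibility gives $\langle\tilde o_{r,j},u_s\rangle\le-1/n$ for $j\ne i$. These $n$ numbers sum to zero, so the inequalities are equalities, and
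$$\langle\tilde o_{r,j},\tilde o_{\ell,i}\rangle=y_\ell^2\,\Pi_{ij}/q\qquad(r\le\ell).$$
If $m_\ell=0$, the same identity follows by passing to the last index of the block of $\ell$.

The logits are therefore (5). For $r>\ell$, the margins against other answers of relation $r$ equal $\mu:=y_r^2/y_\ell^2\le1$. All remaining margins are at least $q\mu+1-q\ge\mu$. ∎

## B Proof of Section 3.2

**Useful notations.** The index $\iota$ ranges over pairs consisting of a training prompt and a wrong answer. Its margin is $h_\iota$, and $\pi_\iota$ is the predicted probability of that answer. We use the summed training loss $\mathcal L$, which only rescales time and the step size. Then
$$\phi:=-\nabla\mathcal L=\sum_\iota\pi_\iota\nabla h_\iota,\qquad\sum_\iota\pi_\iota\ge1-e^{-\mathcal L},\tag{6}$$
where the inequality uses subadditivity of $x\mapsto1-e^{-x}$. The margins are homogeneous polynomials of degree $\nu=3$ in the factorized model and $\nu=2$ in the non-factorized one. Gradient flow exists for all time because $\int\|\dot\theta\|^2dt\le\mathcal L(0)$.

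The proof has four parts.

1. Lemmas 3 and 4 are general tools on limits, trapping and growth rates.
2. Lemmas 5 and 6 derive stability inequalities for the flow with $\varepsilon=0$.
3. Lemma 7 shows that these inequalities force global optimality.
4. Section B.3 perturbs the initialization and treats the non-factorized model.

### B.1 General tools

**Lemma 3 (Limits and trapping).** *Suppose $\mathcal L\to0$ along a gradient flow.*

*(a) We have $h_{\rm train}\sim\log t$, and $\theta/h_{\rm train}^{1/\nu}$ has a limit $\bar\theta$. For large $t$, use $\sigma=\log(\|\theta\|/\|\bar\theta\|)$ as time and put $\vartheta=e^{-\sigma}\theta$. Then*
$$\vartheta'+\vartheta=\sum_\iota\lambda_\iota(\sigma)\nabla h_\iota(\vartheta),\tag{7}$$
*where $\lambda(\sigma)$ is bounded and is a positive multiple of $\pi$. There is a nonempty set $\Lambda$ of limit points of $\lambda(\sigma)$ such that $\int_\sigma^{\sigma+1}{\rm dist}(\lambda,\Lambda)\to0$, and every $\lambda\in\Lambda$ satisfies*
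$$\bar\theta=\sum_\iota\lambda_\iota\nabla h_\iota(\bar\theta),\qquad\lambda_\iota\,(h_\iota(\bar\theta)-1)=0.\tag{8}$$

*(b) Suppose also that $\bar\theta$ minimizes $\|\theta\|$ subject to $h_{\rm train}\ge1$. Then there are a neighborhood of $\theta(0)$ and $\eta_0>0$ with the following property. From that neighborhood, gradient flow and gradient descent with step size at most $\eta_0$ have $\mathcal L\to0$. Moreover, $\theta/h_{\rm train}^{1/\nu}$ approaches the set of such minimizers.*

*Proof.* **Step 1: the smoothed margin** (Lyu and Li, 2020). Put $\varrho=\|\theta\|$, $\tilde h=-\log(e^{\mathcal L}-1)$ and $\gamma=\tilde h/\varrho^\nu$. Expanding the product over prompts writes $e^{\mathcal L}-1$ as a finite sum of terms $e^{-(\text{a sum of margins})}$, including every $e^{-h_\iota}$. Hence $\tilde h\le h_{\rm train}$, and the first two derivatives of $\tilde h$ are polynomially bounded.

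Suppose $\tilde h>0$. Then $\tilde h=h_{\rm train}-O(1)$ and $\pi_\iota\asymp e^{-h_\iota}$. Euler's identity and (6) give
$$\langle\theta,\phi\rangle\ge\nu\tilde h\sum_\iota\pi_\iota\ge\nu\tilde h(1-e^{-\mathcal L}).$$
Let $\chi$ be the tangent of the angle between $\theta$ and $\phi$. Since $\nabla\tilde h=\phi/(1-e^{-\mathcal L})$,
$$\langle\nabla\log\gamma,\phi\rangle\ge\frac{\nu\|\phi\|^2}{\langle\theta,\phi\rangle}-\frac{\nu\langle\theta,\phi\rangle}{\varrho^2}=\nu\chi^2\frac{\langle\theta,\phi\rangle}{\varrho^2}.\tag{9}$$
Wherever $\gamma$ is bounded below by a positive constant, we also have
$$\|\phi\|\asymp\langle\theta,\phi\rangle/\varrho\asymp\varrho^{\nu-1}e^{-\tilde h}.\tag{10}$$

**Step 2: a polynomial lift.** On the product of two unit spheres, define $\Psi(x,\xi)=\sum_\iota\xi_\iota^2h_\iota(x)$. The gradient inequality of Łojasiewicz (1965), together with compactness, says that for each real $c$ there are $C$ and $\beta\in[\frac12,1)$ such that
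$$|\Psi-c|^\beta\le C\|\operatorname{grad}\Psi\|\quad\text{whenever $|\Psi-c|$ is small.}\tag{11}$$
In particular, $\Psi$ has finitely many critical values.

Evaluate $\Psi$ at $x=\theta/\varrho$ and $\xi_\iota^2=\pi_\iota/\sum\pi$. Since $\xi_\iota^2\le Ce^{-(h_\iota(\theta)-h_{\rm train})}$, the first two moments of $h_\iota(\theta)-h_{\rm train}$ under the weights $\xi_\iota^2$ are bounded. The $\xi$-gradient has entries $2\xi_\iota(h_\iota(x)-\Psi)$, and the $x$-gradient has norm $\nu\Psi\chi$. Hence
$$\Psi=\gamma+O(\varrho^{-\nu}),\qquad\|\operatorname{grad}\Psi\|=O(\chi+\varrho^{-\nu}).\tag{12}$$

**Step 3: proof of (a).** Eventually $\tilde h>0$ and $\varrho$ increases to infinity. Use $\log\varrho$ as time. Then $\|x'\|=\chi$, and (9) gives $(\log\gamma)'\ge\nu\chi^2$. So $\gamma$ increases to a finite limit $\gamma_\infty>0$.

Put $E=\gamma_\infty-\gamma+\varrho^{-1}$ and $\zeta=\chi+\varrho^{-1/2}$. We have $-E'\ge c\zeta^2$, while (11) and (12) give $E^\beta\le C\zeta$ eventually. Thus $-(E^{1-\beta})'\ge c'\zeta$, and $\chi$ is integrable. Therefore $x$ converges, and so does $\theta/h_{\rm train}^{1/\nu}$.

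By (10), $d\tilde h/dt\asymp\tilde h^{2-2/\nu}e^{-\tilde h}$, which gives $\tilde h\sim\log t$.

Equation (7) follows from (6) by homogeneity. Pairing it with $\vartheta$ gives $\nu\sum\lambda_\iota h_\iota(\vartheta)=\|\bar\theta\|^2$, so $\lambda$ is bounded. If $h_\iota(\bar\theta)>1$, then $\lambda_\iota=O(\xi_\iota^2)\to0$.

Let $\Lambda$ consist of the limits of $\lambda(\sigma_j)$ along sequences with $\sigma_j\to\infty$ and $\chi(\sigma_j)\to0$. Its elements satisfy (8). By compactness, ${\rm dist}(\lambda,\Lambda)$ is small whenever $\sigma$ is large and $\chi$ is small. Integrability of $\chi$ gives the integral statement.

**Step 4: proof of (b).** Now $\gamma_\infty=\gamma^*:=\max_{\|\theta\|=1}h_{\rm train}$. Choose $0<\gamma_1<\gamma_2<\gamma^*$ so that $\Psi$ has no critical value in $[\gamma_1,\gamma^*)$.

Consider a step $\theta^+=\theta+\eta\phi$ with $\eta\le1$, $\gamma\ge\gamma_1$ and $\varrho\ge\varrho_0$, where $\varrho_0$ is large. By (10), $\varrho^+-\varrho\asymp\eta\|\phi\|$, and this is exponentially small in $\varrho^\nu$. So $\tilde h\ge1$ along the step, and the Taylor remainder of $\log\gamma$ is at most
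$${\rm poly}(\varrho)\,\eta^2\|\phi\|^2\le1/\varrho-1/\varrho^+.$$
With (9), this gives
$$\big(\log\gamma^+-1/\varrho^+\big)-\big(\log\gamma-1/\varrho\big)\ge c\chi^2\log(\varrho^+/\varrho).\tag{13}$$

Take $\varrho_0>1/\log(\gamma_2/\gamma_1)$, and start in the open set $\mathcal U=\{\gamma>\gamma_2,\ \varrho>\varrho_0\}$. By (13), $\gamma\ge\gamma_1$ forever. By (10), $\varrho\to\infty$, so $\mathcal L\to0$. Since $\gamma\le\gamma^*$, summing (13) shows that $\gamma$ converges and that $\liminf\chi=0$. By (12), the limit of $\gamma$ is a critical value of $\Psi$, so it equals $\gamma^*$. The same argument applies to gradient flow, using (9).

The given flow enters $\mathcal U$ at a finite time. So do all nearby flows and their Euler discretizations with small enough steps. ∎

The next lemma is a form of Perron's principle for asymptotically constant linear systems.

**Lemma 4 (Growth rates).** *Suppose $\int_\sigma^{\sigma+1}\|A-\bar A\|\to0$, with $\bar A$ symmetric. If every solution of $\zeta'=A(\sigma)\zeta$ is $O(e^\sigma)$, then $\bar A\preceq I$. When $A=\begin{pmatrix}0&g^\top\\g&0\end{pmatrix}$ for a vector $g(\sigma)$, it suffices that one solution $(k,v)$ with $k>\|v\|$ is $O(e^\sigma)$.*

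*Proof.* By Grönwall's inequality, the time-one maps converge to $e^{\bar A}$. Suppose the top eigenvalue $a$ of $\bar A$ exceeds $1$. Split $\zeta=\zeta_++\zeta_-$ along the top eigenspace and its orthogonal complement. All sufficiently late time-one maps preserve the cone $\|\zeta_-\|\le\|\zeta_+\|$. On this cone they multiply $\|\zeta_+\|$ by at least $e^{(1+a)/2}$, which contradicts the growth bound.

In the special case, the system conserves $k^2-\|v\|^2$, so it preserves the cone $k>\|v\|$. For any solution $\zeta$ and small $c>0$, both solutions $(k,v)\pm c\zeta$ lie in this cone. Their first coordinates are positive and sum to $2k$. Hence $\zeta=O(k)=O(e^\sigma)$. ∎

### B.2 The isotropic trajectory

In this subsection, we run gradient flow on the factorized model with $\varepsilon=0$ and $d_h=d$. A *task symmetry* relabels the classes, or permutes subjects of the same class and level.

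**Lemma 5.** *We have $\mathcal L\to0$. At all times, $k$, the Gram matrix of $(o_a,v_z)$, and $\pi$ are invariant under task symmetries.*

*Proof.* Let $O$ and $V$ have rows $o_a$ and $v_z$. Let $G$, with columns $G_z$, be the negative gradient of $\mathcal L$ with respect to the matrix $(\langle o_a,u_z\rangle)$. Then
$$\dot O=\sum_zk_zG_zv_z^\top,\qquad\dot v_z=k_zO^\top G_z,\qquad\dot k_z=G_z^\top Ov_z.$$
Thus $k_z^2-\|v_z\|^2=\kappa^2-\alpha^2$, and $O^\top O-V^\top V$ is constant. The latter matrix has $|\mathcal A|$ eigenvalues equal to $\alpha^2$, so $OO^\top\succeq\alpha^2I$.

Pairing $G$ with a fixed matrix whose training margins are at least $1$ gives $\|G\|_F\ge c\sum\pi_\iota$. Therefore
$$-\dot{\mathcal L}\ge\sum_z\|\dot v_z\|^2\ge(\kappa^2-\alpha^2)\alpha^2c^2(1-e^{-\mathcal L})^2,$$
and $\mathcal L\to0$.

A task symmetry acts on the initial point in the same way as some orthogonal map of $\mathbb R^{d_h}$. Both operations are isometries that preserve $\mathcal L$. By uniqueness of the flow, they agree along the whole trajectory. ∎

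Lemma 3(a) now applies, and $\lambda(\sigma)$ and all elements of $\Lambda$ are invariant under task symmetries.

**Reduced coordinates.** Define $B_i,C_i,D$ as in Section A.2. Let $P_i$ be the mean of $u_s$ over training subjects of class $i$, centered over $i$. Define $F_i$ in the same way for test subjects. For such tuples, write $\langle B,P\rangle=\frac1n\sum_i\langle B_i,P_i\rangle$, and use the corresponding norm. Let $x_P$ and $x_F$ be the means of $\langle D,u_s\rangle$ over training and test subjects, and put
$$x_1=\langle D,u_{r_1}\rangle,\qquad x_2=-\langle D,u_{r_2}\rangle,\qquad x_{\mathsf E}=\langle D,u_{\mathsf E}\rangle.$$

The constraints form nine orbits under task symmetries. For every $\theta$, their average margins are as follows, where the subject has class $i$ and $j\ne i$.

| Subject, relation, wrong answer | Average margin |
|---|---|
| training, $r_1$, $b_j$ | $h_1=\langle B,P\rangle/q$ |
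| training, $r_2$, $c_j$ | $h_2=\langle C,P\rangle/q$ |
| test, $r_1$, $b_j$ | $h_3=\langle B,F\rangle/q$ |
| training, $r_1$, $c_i$ | $h_4=\langle B-C,P\rangle+x_P+x_1+x_{\mathsf E}$ |
| training, $r_2$, $b_i$ | $h_5=\langle C-B,P\rangle-x_P+x_2-x_{\mathsf E}$ |
| test, $r_1$, $c_i$ | $h_6=\langle B-C,F\rangle+x_F+x_1+x_{\mathsf E}$ |
| test, $r_1$, $c_j$ | $h_7=h_6+\langle C,F\rangle/q$ |
| training, $r_1$, $c_j$ | $h_2+h_4$ |
| training, $r_2$, $b_j$ | $h_1+h_5$ |

For invariant multipliers, we can therefore write $\sum_\iota\lambda_\iota h_\iota=n\sum_{l=1}^7\lambda_lh_l$ with $\lambda_l\ge0$. At $\bar\theta$, each margin equals its orbit average, and the last two orbits are inactive. So elements of $\Lambda$ satisfy $\lambda_l(h_l-1)=0$.

Put $\delta_P=\lambda_4-\lambda_5$, $\delta_F=\lambda_6+\lambda_7$, $\omega_1=\lambda_4+\delta_F$, $\omega_2=\lambda_5$, and
$$H=\begin{pmatrix}H_{BP}&H_{BF}\\H_{CP}&H_{CF}\end{pmatrix}=\begin{pmatrix}\lambda_1/q+\delta_P&\lambda_3/q+\delta_F\\\lambda_2/q-\delta_P&\lambda_7/(n-1)-\lambda_6\end{pmatrix}.$$
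Note that $\omega_1-\omega_2=\delta_P+\delta_F$. The gradient $g_z$ of $\sum\lambda_\iota h_\iota$ with respect to $u_z$ is
$$g_s=\frac{H_{BP}B_i+H_{CP}C_i+\delta_PD}{m_{\rm train}}\ \ \text{(training)},\qquad g_s=\frac{H_{BF}B_i+H_{CF}C_i+\delta_FD}{m_{\rm test}}\ \ \text{(test)},$$
$$g_{r_1}=n\omega_1D,\qquad g_{r_2}=-n\omega_2D,\qquad g_{\mathsf E}=n(\omega_1-\omega_2)D.$$

**The KKT system.** At $\bar\theta$, (8) gives $v_z=k_zg_z$ and $k_z=\langle g_z,v_z\rangle$. Hence
$$u_z=k_z^2g_z,\qquad\|u_z\|=k_z^2=\|v_z\|^2,\qquad k_z\ne0\ \Rightarrow\ \|g_z\|=1.\tag{14}$$
Feasibility gives $B,C,P,F\ne0$ and $x_1+x_2=h_4+h_5\ge2$, so $D\ne0$.

Let $k_P$ and $k_F$ be the common attention weights of training and test subjects. Put $w_P=k_P^2/m_{\rm train}>0$ and $w_F=k_F^2/m_{\rm test}>0$. Then (8) and (14) give
$$B=H_{BP}P+H_{BF}F,\qquad C=H_{CP}P+H_{CF}F,\tag{15}$$
$$P=w_P(H_{BP}B+H_{CP}C),\qquad F=w_F(H_{BF}B+H_{CF}C),\tag{16}$$
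$$x_P=w_P\delta_P\|D\|^2,\qquad x_F=w_F\delta_F\|D\|^2,\qquad x_{\mathsf E}=nk_{\mathsf E}^2(\delta_P+\delta_F)\|D\|^2.\tag{17}$$

**Lemma 6 (Stability).** *The quantities $H,\delta_P,\delta_F,\omega_1,\omega_2$ are constant on $\Lambda$. At $\bar\theta$,*
$$n\omega_1\|D\|\le1,\qquad n\omega_2\|D\|\le1,\qquad M:=H\,{\rm diag}(w_P,w_F)\,H^\top\preceq I.$$

*Proof.* Equation (17) determines $\delta_P$ and $\delta_F$, hence $\omega_1-\omega_2$. Since $x_1+x_2\ge2$, some $k_{r_j}$ is nonzero, and (14) determines that $\omega_j$.

If $\langle C,F\rangle\ne0$, its sign specifies one of $\lambda_6,\lambda_7$ that must vanish. Then $\delta_F$ determines $H_{CF}$, and (15) determines $H_{CP}$. If $\langle C,F\rangle=0$, then $P$ and $F$ are linearly independent, and (15) determines both entries. In either case, (16) determines the first row of $H$.

By Lemma 3(a), the corresponding quantities along the trajectory therefore converge in the integral sense required by Lemma 4.

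By (7), the unnormalized pair $(k_{r_j},v_{r_j})$ solves the special system in Lemma 4, with $g=g_{r_j}$ evaluated at $(\vartheta,\lambda(\sigma))$. This pair is $O(e^\sigma)$ and satisfies $k_{r_j}>\|v_{r_j}\|$. Hence $\|g_{r_j}\|\le1$ at $\bar\theta$, which gives the first two inequalities.

For the third, define $V^P_i,V^F_i$ like $P_i,F_i$, with $v_s$ in place of $u_s$. Let $Z$ be the $4\times d$ matrix with unnormalized rows $B_1$, $C_1$, $\sqrt{m_{\rm train}}V_1^P$ and $\sqrt{m_{\rm test}}V_1^F$. The table gives
$$Z'=\begin{pmatrix}0&\tilde H\\\tilde H^\top&0\end{pmatrix}Z,\qquad\tilde H=H\,{\rm diag}\Big(\frac{k_P}{\sqrt{m_{\rm train}}},\frac{k_F}{\sqrt{m_{\rm test}}}\Big),$$
with $\tilde H$ evaluated at $(\vartheta,\lambda(\sigma))$. In the original time, the same linear equation holds from $t=0$, with $(\theta,\pi)$ in place of $(\vartheta,\lambda)$.

Initially the rows of $Z$ are nonzero and orthogonal, so $Z$ always has rank $4$. Every solution of this system is thus a fixed linear combination of the columns of $Z$, and is $O(e^\sigma)$. Lemma 4 gives $\|\tilde H\|\le1$ at $\bar\theta$, which means $M\preceq I$. ∎

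By (14) and (17), the first two inequalities of Lemma 6 imply
$$\delta_P+\delta_F<0\ \Rightarrow\ x_1=0,\ x_{\mathsf E}\le0;\qquad\delta_P+\delta_F>0\ \Rightarrow\ x_2=0,\ x_{\mathsf E}\ge0.\tag{18}$$

**Lemma 7 (Global optimality).** *The limit $\bar\theta$ minimizes $\|\theta\|$ subject to $h_{\rm train}\ge1$.*

*Proof.* **Step 1: $H_{BF},H_{CP}>0$ and $H_{CF}\le0\le H_{BP}$.** Clearly $H_{BF}\ge0$. If it were zero, then $\lambda_3=\lambda_6=\lambda_7=0$ and $F=0$, which is impossible.

Complementary slackness for $h_6$ and $h_7$ gives $H_{CF}\langle C,F\rangle\le0$. Since $\|C\|^2=H_{CP}\langle C,P\rangle+H_{CF}\langle C,F\rangle$, we get $H_{CP}>0$.

If $H_{CF}>0$, then (15) gives $\langle B,C\rangle>0$, and (16) gives $\langle C,F\rangle>0$. This contradicts $H_{CF}\langle C,F\rangle\le0$.

Finally, (15) and (16) give $B=M_{11}B+M_{12}C$. Pairing with $P$ and using $M_{11}\le1$ yields $M_{12}\ge0$. Since $M_{12}=w_PH_{BP}H_{CP}+w_FH_{BF}H_{CF}$, we conclude that $H_{BP}\ge0$. These signs imply $\det H<0$.

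**Step 2: $\delta_P\ge0$.** Suppose $\delta_P<0$. Then $H_{BP}\ge0$ forces $\lambda_1>0$, so $\langle B,P\rangle=q\le\langle C,P\rangle$. Also $x_P<0$, so $h_4\ge1$ gives $x_1+x_{\mathsf E}>1$. By (18), $\delta_F\ge-\delta_P>0$.

Since $H_{CF}\le0<\delta_F$, we have $\lambda_6>0$ and $h_6=1$. Thus
$$\langle C,F\rangle=\langle B,F\rangle+x_F+x_1+x_{\mathsf E}-1>\langle B,F\rangle\ge q.$$
Consequently $\lambda_7=0$ and $H_{CF}=-\delta_F$. Pairing the equation for $F$ in (16) with $C$ shows that $\langle B,C\rangle>0$. Then (15) gives
$$0<\langle B,C\rangle\le q(H_{CP}-\delta_F)=\lambda_2-q(\delta_P+\delta_F)\le\lambda_2 .$$
Hence $\langle C,P\rangle=q$, and the matrix
$$Q=\begin{pmatrix}\langle B,P\rangle&\langle B,F\rangle\\\langle C,P\rangle&\langle C,F\rangle\end{pmatrix}$$
has positive determinant. But (16) says $Q={\rm Gram}(B,C)\,H\,{\rm diag}(w_P,w_F)$, so $\det Q\le0$. This is a contradiction.

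**Step 3: $\delta_P=\delta_F=0$.** Both are nonnegative. If their sum were positive, then (18), $x_P\ge0$ and $h_5\ge1$ would give $\langle C,P\rangle\ge\langle B,P\rangle+1>q$. Then $\lambda_2=0$ and $H_{CP}=-\delta_P\le0$, contradicting Step 1.

**Step 4: the objective equals $\Phi^*$.** Now $u_{\mathsf E}=0$, each subject vector equals $P_i$ or $F_i$, $H_{CF}=0$, and $\lambda_2,\lambda_3>0$. By (15) and (16), $P$ is parallel to $C$ and $F$ is parallel to $B$. Hence $\|P\|=q/\|C\|$ and $\|F\|=q/\|B\|$.

The constraint $h_1\ge1$ gives $\|B\|\ge\|C\|$. If $\lambda_1>0$, then $h_1=1$ and (15) makes $P$ parallel to $B$, so $\|B\|=\|C\|$.

Pair each equation in (15) and (16) with its left side, and use $k_P^2=\|P\|$ and $k_F^2=\|F\|$. This gives
$$\|B\|^2=\lambda_1+\lambda_3,\quad\|C\|^2=\lambda_2,\quad m_{\rm train}\|P\|=\lambda_1+\lambda_2,\quad m_{\rm test}\|F\|=\lambda_3.$$
Therefore
$$\|B\|^3=q\,m_{\rm test}+\lambda_1\|B\|,\qquad\|C\|^3=q\,m_{\rm train}-\lambda_1\|C\|.$$
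If $\lambda_1=0$, then $m_{\rm test}\ge m_{\rm train}$ and $\hat m=m$. If $\lambda_1>0$, then $m_{\rm test}<m_{\rm train}$ and both cubes equal $q(m_{\rm train}+m_{\rm test})/2$. In either case $\|B\|=y_1$ and $\|C\|=y_2$, with $y_r$ as in Section A.1 for $p=1$.

Next, $\lambda_4=\lambda_5=\omega_1=\omega_2=1/(n\|D\|)>0$. So $h_4=h_5=1$ and $x_1+x_2=2$. The mean part of (8) is $\bar o_1=-\bar o_2=\omega_1(u_{r_1}-u_{r_2})$. Pairing with $D$ gives $\|D\|^3=4/n$, that is, $\|D\|=2y_0$. Also $\|u_{r_1}\|+\|u_{r_2}\|=2/\|D\|=2ny_0^2$. Adding all terms and using (14),
$$\tfrac12\|\bar\theta\|^2=\tfrac12\sum_a\|o_a\|^2+\sum_z\|u_z\|=\tfrac{3n}2\,(y_1^2+y_2^2+2y_0^2)=\Phi^*.$$
By Lemma 2, every feasible $\theta$ has $\frac12\|\theta\|^2\ge\Phi^*$. ∎

### B.3 Proof of Theorem 3

**Factorized model.** Under both algorithms, the vectors $o_a,v_z$ stay in their initial span. After an isometry, we may take $d_h=d$ and let the initial vectors be the rows of the square root of their Gram matrix. This square root tends to $\alpha I_d$ as $\varepsilon\to0$, uniformly in the original $d_h$.

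Lemmas 5, 7 and 3(b) now provide $\varepsilon$ and $\eta_0$ for which $\mathcal L\to0$ and $\theta/h_{\rm train}^{1/3}$ approaches the set of minimum-norm feasible points. Each such point gives a solution of (SVM$_1$). Theorem 1 yields the bounds on $h_{\rm test}/h_{\rm train}$.

Both margins tend to infinity, so $\mathcal L_{\rm train}\asymp e^{-h_{\rm train}}$ and $\mathcal L_{\rm test}\asymp e^{-h_{\rm test}}$. For gradient flow, Lemma 3(a) gives convergence of the ratio and $h_{\rm train}\sim\log t$. The stated rates follow.

**Non-factorized model.** Let $v_z\in\mathbb R^{\mathcal A}$ now denote the columns of $W_{\mathsf{OV}}$, and keep $u_z=k_zv_z$. Write $\sum\lambda_\iota h_\iota=\sum_z\langle g_z,u_z\rangle$, where $g_z$ depends only on $\lambda$.

Start gradient flow at $v_z=0$ and $k_z=\kappa$. It is invariant under task symmetries and conserves $k_z^2-\|v_z\|^2=\kappa^2$. As in Lemma 5, $-\dot{\mathcal L}\ge\kappa^2\|G\|_F^2$ gives $\mathcal L\to0$. So Lemma 3(a) applies, and (14) holds at $\bar\theta$.

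Feasibility and symmetry force $k_s\ne0$ for every subject, and $k_{r_j}\ne0$ for at least one relation. Together with $g_{r_1}+g_{r_2}=g_{\mathsf E}=\sum_sg_s$, this determines every $g_z$ from $\bar\theta$. Lemma 4 therefore gives $\|g_z\|\le1$ for all $z$. For any feasible $u$,
$$\sum_z\|u_z\|\ge\sum_z\langle g_z,u_z\rangle\ge\sum_\iota\lambda_\iota,$$
with equality at $\bar\theta$. Thus $\bar\theta$ is a global minimizer, and at every minimizer each $u_z$ is a nonnegative multiple of $g_z$.

By symmetry, $g_{r_1}$, $g_{r_2}$ and $g_{\mathsf E}$ are constant on the implications. The same holds for $g_s$ when $s$ is a test subject. To see this, note that $g_s(c_j)=-\lambda_{(s,r_1),c_j}\le0$. If $g_s(c_j)<g_s(c_{j'})$, then the constraint against $c_j$ is slack at $\bar\theta$. This forces $g_s(c_j)=0$ and hence $g_s(c_{j'})>0$, which is impossible.

Every minimizer therefore gives all implications the same logit on each test prompt. Assumption 1 implies $|W_{\mathsf{OV}}(a,z)|\le\varepsilon$ initially. After decreasing $\varepsilon$ and $\eta_0$ if necessary, Lemma 3(b) completes the proof. ∎
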